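# A Short Proof of Asymptotic Normality for Local Polynomial Smoothers with AR(1) Errors

Claude

*Autonomous unpublished manuscript*

### Abstract

Consider regression on a fixed regular design, with stationary AR(1) errors driven by i.i.d. innovations of finite variance. Vilar-Fernández and Francisco-Fernández (2002) prewhiten this model with an estimated autocorrelation and then fit a local polynomial. Their main theorem is the joint asymptotic normality, at an interior point, of the resulting estimators of the regression function and its derivatives. We give a short, self-contained proof under their smoothness, kernel and bandwidth assumptions. The autocorrelation may be estimated from the residuals of a local polynomial fit, or of any fit whose average squared error tends to zero in probability. The proof rests on one deterministic bound for the weights. It gives the same limit for any prewhitening coefficient in $(-1,1)$ that stays away from 1 in probability.

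**Key Words:** Local polynomial fitting; prewhitening; autoregressive errors; central limit theorem.

**AMS subject classification:** 62G08, 62G20, 62M10.

## 1 Introduction

Local polynomial (LP) fitting is a standard way to estimate a regression function together with its derivatives. Its general theory is presented in Fan and Gijbels (1996). For dependent observations, limit distributions were obtained by Masry and Fan (1997) with random regressors, and by Francisco-Fernández and Vilar-Fernández (2001) with a fixed design. Roussas et al. (1992) and Tran et al. (1996) treated general linear smoothers in the latter setting.

The model studied here is

$$Y_t=m(x_t)+\varepsilon_t,\qquad 1\le t\le n, \tag{1.1}$$

where $m$ is smooth and the design points are the quantiles of a positive density $f$ on $[0,1]$:

$$\int_0^{x_t}f(y)\,dy=\frac{t-1}{n-1}. \tag{1.2}$$

The errors form the stationary solution of

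$$\varepsilon_t=\rho\,\varepsilon_{t-1}+e_t,\qquad |\rho|<1, \tag{1.3}$$

with i.i.d. innovations $e_t$ of mean zero and variance $\sigma_e^2\in(0,\infty)$. Thus $\sigma_\varepsilon^2=\operatorname{Var}(\varepsilon_t)=\sigma_e^2/(1-\rho^2)$. Only the joint law for each $n$ matters below, so triangular arrays of errors with this law are also covered.

Vilar-Fernández and Francisco-Fernández (2002) proposed to decorrelate the errors, using an estimate of $\rho$, before the local fit. Their Theorem 3.2 gives the limit distribution of this estimator. Its strong consistency was later studied by Francisco-Fernández et al. (2003). Different two-step estimators, for random regressors, appear in Xiao et al. (2003) and Martins-Filho and Yao (2009).

The only proof of that theorem known to us is the original one. It first takes $\rho$ as known, expands the transformed moment matrix and a covariance matrix entry by entry, and proves a central limit theorem by truncation. Three lemmas and a further decomposition then control the effect of estimating $\rho$. It uses two propositions of Francisco-Fernández and Vilar-Fernández (2001), and refers to arguments of Stute (1995) for the consistency of the estimate of $\rho$.

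In this paper, the prewhitening filter is moved from the data to the weights. The weights vary slowly, so prewhitening with coefficient $r$ multiplies them by $(1-r)^2$, up to errors whose absolute sum is bounded. The factor $(1-r)^2$ cancels from the normal equations, so no transformed moments or covariances have to be computed. The error bound is deterministic and uniform in $r$, so a random coefficient needs no separate analysis. The only limit theorems used are those of Lindeberg–Feller and Slutsky, and the ergodic theorem.

The underlying ideas are classical. That a filter acts on slowly varying regressors almost as a scalar is the reason for the asymptotic equivalence of ordinary and generalized least squares for polynomial trends (Grenander and Rosenblatt, 1957; see also Krämer, 1997). Passing from errors to innovations by summation by parts is the device developed by Phillips and Solo (1992). Our treatment of the preliminary fit follows the usual bounds on LP weights (Tsybakov, 2009, Section 1.6). The contribution here is the uniform bound of Proposition 3.1 and the short proof it yields.

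Section 2 defines the estimators, Section 3 states the results, and Section 4 contains the proofs.

## 2 Definition of the estimators

Fix a point $x$ and a degree $p\ge0$. The target is $\beta=(\beta_0,\dots,\beta_p)^\top$, with $\beta_j=m^{(j)}(x)/j!$. For a kernel $K$ and a bandwidth $h=h_n$, write

$$N=nh,\qquad u_t=\frac{x_t-x}{h},\qquad k_t=K(u_t),\qquad z(u)=(1,u,\dots,u^p)^\top,\qquad z_t=z(u_t).$$

Let $Y=(Y_1,\dots,Y_n)^\top$, $W=N^{-1}\operatorname{diag}(k_1,\dots,k_n)$ and $H=\operatorname{diag}(1,h,\dots,h^p)$. Let $X$ be the matrix with rows $(1,x_t-x,\dots,(x_t-x)^p)=z_t^\top H$.

For $|r|<1$, the Prais–Winsten matrix $P_r$ is defined by

$$(P_ry)_1=\sqrt{1-r^2}\,y_1,\qquad (P_ry)_t=y_t-ry_{t-1},\quad 2\le t\le n.$$

Weighted least squares regression of $P_rY$ on $P_rX$ gives

$$\hat\beta_r=\left(X^\top P_r^\top WP_rX\right)^{-1}X^\top P_r^\top WP_rY. \tag{2.1}$$

If the inverse does not exist, $\hat\beta_r$ may be given any value. The proof will show that this event has vanishing probability.

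The choice $r=0$ gives the ordinary LP estimator $\hat\beta_L$, and $r=\rho$ gives the generalized estimator $\tilde\beta_G$. The feasible estimator is $\hat\beta_F=\hat\beta_{\hat\rho}$, where

$$\hat\rho=\frac{\sum_{t=1}^{n-1}\hat\varepsilon_t\hat\varepsilon_{t+1}}{\sum_{t=1}^n\hat\varepsilon_t^2},\qquad \hat\varepsilon_t=Y_t-\hat m(x_t), \tag{2.2}$$

and $\hat m$ is a pilot estimator of $m$. We put $\hat\rho=0$ if all residuals vanish. By the Cauchy–Schwarz inequality, $|\hat\rho|<1$.

Vilar-Fernández and Francisco-Fernández (2002) ask for a consistent pilot, such as the LP estimator, without specifying the mode of consistency. We take it to mean

$$D_n=\frac1n\sum_{t=1}^n\left(\hat m(x_t)-m(x_t)\right)^2\xrightarrow{P}0, \tag{2.3}$$

and we prove that the LP estimator has this property. Remark 4.1 shows that the theorem would be false under pointwise consistency alone.

## 3 Asymptotic analysis

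We keep the assumptions of the original paper and their numbering.

**A.1.** $f\in C^1[0,1]$ and $m\in C^{p+1}[0,1]$.

**A.2.** $K$ is symmetric, Lipschitz on $[-1,1]$, positive on $(-1,1)$ and zero outside $[-1,1]$.

**A.3.** $h_n<x<1-h_n$ for all large $n$.

**A.4.** $h_n>0$, $h_n\to0$ and $nh_n\to\infty$.

Assumption A.2 is worded so that $K$ may jump at $\pm1$. Define

$$S=\int K(u)z(u)z(u)^\top du,\qquad \tilde S=\int K^2(u)z(u)z(u)^\top du,\qquad \mu=\int K(u)u^{p+1}z(u)\,du.$$

The matrix $S$ is positive definite, because a nonzero polynomial has finitely many zeros. The same holds if its integral is restricted to $[0,1]$ or to $[-1,0]$. Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $t$ or $r$.

Let $w_t(r)^\top$ be the $t$th row of $NP_r^\top WP_rXH^{-1}$. The normal equations for (2.1) then read

$$\sum_{t=1}^n w_t(r)\left(Y_t-z_t^\top H\hat\beta_r\right)=0, \tag{3.1}$$

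and the ordinary LP weights are $w_t(0)=k_tz_t$. The first result describes the effect of prewhitening on these weights.

**Proposition 3.1.** *Assume A.1–A.4. For all large $n$ there are nonrandom numbers $d_t\ge0$, with $d_t=0$ when $|u_t|>2$ and $\sum_t d_t\le C$, such that*

$$\left\|w_t(r)-(1-r)^2k_tz_t\right\|\le Cd_t\qquad\text{for all }1\le t\le n\text{ and }|r|<1. \tag{3.2}$$

For the limit distribution we add the last of the original assumptions.

**A.5.** $nh_n^{2p+3}$ has a finite limit.

**Theorem 3.1.** *Assume A.1–A.5. Let $r_n\in(-1,1)$ be random variables, which may depend on the data in any way, such that $(1-r_n)^{-1}=O_P(1)$. Then*

$$\sqrt{nh}\left[H\left(\hat\beta_{r_n}-\beta\right)-\frac{m^{(p+1)}(x)}{(p+1)!}h^{p+1}S^{-1}\mu\right]\xrightarrow{\mathcal L}\mathcal N_{p+1}(0,\Sigma), \tag{3.3}$$

*where*

$$\Sigma=\frac{\sigma_e^2}{f(x)(1-\rho)^2}S^{-1}\tilde SS^{-1}=\frac{\sigma_\varepsilon^2}{f(x)}\,\frac{1+\rho}{1-\rho}\,S^{-1}\tilde SS^{-1}.$$

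This covers $\hat\beta_L$ and $\tilde\beta_G$ at once. It also covers $\hat\beta_F$ for every pilot that makes $\hat\rho$ consistent, which is the property on which the original proof relies. The next result verifies that property.

**Proposition 3.2.** *Assume A.1.*

*(a) An LP pilot of any degree satisfies (2.3), provided that its kernel satisfies A.2 and its nonrandom bandwidth satisfies A.4.*

*(b) If the pilot satisfies (2.3), then $\hat\rho\xrightarrow{P}\rho$.*

Since $\rho<1$, we may take $r_n=\hat\rho$ in Theorem 3.1. This gives the main theorem of Vilar-Fernández and Francisco-Fernández (2002).

**Theorem 3.2.** *Assume A.1–A.5. Let the pilot be an LP estimator as in Proposition 3.2(a), or any other estimator satisfying (2.3). Then*

$$\sqrt{nh}\left[H\left(\hat\beta_F-\beta\right)-\frac{m^{(p+1)}(x)}{(p+1)!}h^{p+1}S^{-1}\mu\right]\xrightarrow{\mathcal L}\mathcal N_{p+1}(0,\Sigma). \tag{3.4}$$

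The limit law of the estimator of $m^{(j)}(x)$ follows by taking coordinate $j$ and multiplying by $j!$.

## 4 Proofs

We take $n$ large throughout, and begin with the usual Riemann sum approximation. By (1.2), each cell $[u_t,u_{t+1}]$ has mass $1/((n-1)h)$ under the measure $f(x+hu)\,du$. Its length therefore lies between $c/N$ and $C/N$, and only $O(N)$ indices satisfy $|u_t|\le2$.

Let $G$ be Lipschitz on $[-1,1]$ and zero outside. Its oscillation is $O(1/N)$ on each cell inside $[-1,1]$, and at most four cells contain one of the points $\pm1$. Summing over cells and using the uniform continuity of $f$, we get

$$\frac1N\sum_tG(u_t)=\int_JG(u)f(x+hu)\,du+O(1/N)=f(x)\int_JG(u)\,du+o(1) \tag{4.1}$$

uniformly in $x\in[0,1]$, where $J=\{u\in[-1,1]:0\le x+hu\le1\}$. Under A.3, $J=[-1,1]$.

**Proof of Proposition 3.1.** By A.3, $k_1=k_n=0$, so the special first row of $P_r$ plays no role. Set $k_{n+1}=0$, $z_0=z_1$ and $z_{n+1}=z_n$. Applying $P_r$, $NW$ and $P_r^\top$ in turn to the matrix with rows $z_t^\top$ gives

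$$w_t(r)=k_t(z_t-rz_{t-1})-rk_{t+1}(z_{t+1}-rz_t). \tag{4.2}$$

Put

$$d_t=|k_{t+1}-k_t|+N^{-1}\mathbf 1\{|u_t|\le2\}.$$

Since $K$ has bounded variation and the $u_t$ increase, $\sum_td_t\le C$.

If $|u_t|>2$, then $k_t=k_{t+1}=0$ and both sides of (3.2) vanish. If $|u_t|\le2$, then $\|z_t\|\le C$ and $\|z_{t\pm1}-z_t\|\le C/N$. Replacing $z_{t\pm1}$ by $z_t$ and $k_{t+1}$ by $k_t$ therefore changes (4.2) by at most $Cd_t$, and turns it into $(1-r)^2k_tz_t$. □

**Proof of Theorem 3.1.** Write $b=m^{(p+1)}(x)/(p+1)!$. By Taylor's theorem,

$$\xi_t:=Y_t-z_t^\top H\beta=\varepsilon_t+h^{p+1}\left(b\,u_t^{p+1}+o(1)\right), \tag{4.3}$$

where the $o(1)$ is nonrandom and uniform over $|u_t|\le2$. With $v_t=w_t(r_n)/(1-r_n)^2$, equation (3.1) becomes

$$\left(\frac1N\sum_tv_tz_t^\top\right)\sqrt N\,H\left(\hat\beta_{r_n}-\beta\right)=\frac1{\sqrt N}\sum_tv_t\xi_t. \tag{4.4}$$

Suppose that $\eta_t$ are random variables with $E|\eta_t|\le C$ whenever $|u_t|\le2$. Then $E\sum_td_t|\eta_t|\le C$, so (3.2) and Markov's inequality give

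$$\Big\|\sum_t(v_t-k_tz_t)\eta_t\Big\|\le\frac{C}{(1-r_n)^2}\sum_td_t|\eta_t|=O_P(1). \tag{4.5}$$

The inequality holds for each outcome, so dependence between $r_n$ and the $\eta_t$ is irrelevant.

For the left side of (4.4), apply (4.5) to each coordinate of $z_t$, and then use (4.1):

$$\frac1N\sum_tv_tz_t^\top=\frac1N\sum_tk_tz_tz_t^\top+O_P(1/N)\xrightarrow{P}f(x)S. \tag{4.6}$$

In particular, the inverse in (2.1) exists with probability tending to one.

For the right side, apply (4.5) to $\xi_t$, and then use (4.3) and (4.1). Since $\sqrt N\,h^{p+1}$ is bounded by A.5,

$$\frac1{\sqrt N}\sum_tv_t\xi_t=\frac1{\sqrt N}\sum_tk_tz_t\varepsilon_t+\sqrt N\,h^{p+1}b\,f(x)\mu+o_P(1). \tag{4.7}$$

As in the proof of Proposition 3.1, $\|k_{t+1}z_{t+1}-k_tz_t\|\le Cd_t$. Summation by parts, with $k_1=k_{n+1}=0$, therefore gives

$$\sum_tk_tz_te_t=\sum_t\left(k_tz_t-\rho k_{t+1}z_{t+1}\right)\varepsilon_t=(1-\rho)\sum_tk_tz_t\varepsilon_t+O_P(1). \tag{4.8}$$

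The vectors $N^{-1/2}k_tz_te_t$ are independent and centered. By (4.1), the sum of their covariance matrices tends to $\sigma_e^2f(x)\tilde S$. The coefficients $k_tz_t$ are bounded and only $O(N)$ of them are nonzero. Hence, for each $\delta>0$, the Lindeberg sum is at most $C\,E\big[e_1^2\mathbf 1\{|e_1|>c\delta\sqrt N\}\big]$, which tends to zero. By the Lindeberg–Feller theorem and (4.8),

$$\frac1{\sqrt N}\sum_tk_tz_t\varepsilon_t\xrightarrow{\mathcal L}\mathcal N_{p+1}\left(0,\frac{\sigma_e^2f(x)}{(1-\rho)^2}\tilde S\right).$$

Substituting (4.6) and (4.7) in (4.4), we obtain (3.3) from A.5 and Slutsky's theorem. □

**Proof of Proposition 3.2.** (a) In this part $p$, $K$ and $h$ are those of the pilot, and $x$ ranges over $[0,1]$. When $h\le1/2$, the set $J$ contains $[0,1]$ or $[-1,0]$. By (4.1), the smallest eigenvalue of $A=N^{-1}\sum_tk_tz_tz_t^\top$ is therefore at least $c$, uniformly in $x$.

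We have $\hat m(x)=\sum_t\ell_tY_t$, where $\ell_t$ is the first coordinate of $N^{-1}A^{-1}k_tz_t$. Thus $|\ell_t|\le CN^{-1}\mathbf 1\{|x_t-x|\le h\}$. Also $\sum_t\ell_t=1$, because $N^{-1}\sum_tk_tz_t$ is the first column of $A$. Since $m$ is Lipschitz,

$$|E\hat m(x)-m(x)|\le Ch,\qquad \operatorname{Var}\hat m(x)\le\sigma_\varepsilon^2\sum_{j\in\mathbb Z}|\rho|^{|j|}\sum_t\ell_t^2\le\frac CN,$$

uniformly in $x$. So $ED_n\to0$, which implies (2.3).

(b) The process $\varepsilon_t=\sum_{j\ge0}\rho^je_{t-j}$ is stationary and ergodic. By the ergodic theorem,

$$\frac1n\sum_{t=1}^n\varepsilon_t^2\xrightarrow{P}\sigma_\varepsilon^2>0,\qquad \frac1n\sum_{t=1}^{n-1}\varepsilon_t\varepsilon_{t+1}\xrightarrow{P}\rho\sigma_\varepsilon^2.$$

By the Cauchy–Schwarz inequality, replacing the errors by the residuals changes either average by at most $D_n+2\big(D_n\,n^{-1}\sum_t\varepsilon_t^2\big)^{1/2}=o_P(1)$. Taking the ratio gives $\hat\rho\xrightarrow{P}\rho$. □

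The proof of Theorem 3.2 is now complete. The following remark only explains the reading (2.3) of consistency.

**Remark 4.1.** Take $p=0$, $m=0$, $f=1$ and i.i.d. standard normal errors. Let $\phi(s)=\max\{0,s(1-s)\}$, let $U$ be an independent uniform variable on $[0,1/2]$, and use the pilot $\hat m(y)=n\phi(n^{1/3}(y-U))$. It is consistent at every point, since $\sup_yP(\hat m(y)\ne m(y))\to0$. However, $\sum_t\hat\varepsilon_t^2\ge cn^{8/3}$ with probability tending to one, while

$$2(1-\hat\rho)\sum_t\hat\varepsilon_t^2=\hat\varepsilon_1^2+\hat\varepsilon_n^2+\sum_{t<n}(\hat\varepsilon_{t+1}-\hat\varepsilon_t)^2=O_P(n^{4/3}).$$

Hence $1-\hat\rho=O_P(n^{-4/3})$. By (3.1) and (4.2),

$$\hat\beta_F-\hat\beta_L=\frac{\hat\rho}{1-\hat\rho}\cdot\frac{\sum_t(k_t-k_{t+1})\varepsilon_t}{\sum_tk_t}.$$

The Cauchy–Schwarz inequality gives $\sum_t(k_t-k_{t+1})^2\ge c/N$, so the last fraction is a centered normal variable with standard deviation at least $cN^{-3/2}$. Since $n^{4/3}/N\to\infty$, it follows that $\sqrt N\,|\hat\beta_F-\hat\beta_L|\to\infty$ in probability. As $\hat\beta_L$ satisfies (3.3), the limit (3.4) fails for this pilot.
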